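# The Exact Sensitivity of Decision Tree Splitting Criteria, in Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

To grow a decision tree under differential privacy, one must know how far a single example can move the splitting criterion. Nock and Henecka (2020) answered this for weighted samples of size $m$ and every symmetric, fair, normalized Bayes risk $L$: the sensitivity is at most $\max\{3,\,1+(m+1)L(\frac1{m+1})\}$. Their proof is a long case analysis. We replace it by the sum of two one-line inequalities, which use only the definition of a Bayes risk. The argument gives the exact sensitivity, $mL(1/m)$, for a leaf and for a whole tree. We also give a short proof of their guarantee for objective calibration, starting from the gap inequalities on which their analysis rests, and show that the weak learning assumption cannot replace the first of those inequalities.

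## 1 Introduction

Differential privacy (DP) limits what the output of a learning algorithm reveals about any one training example. Its basic mechanisms add randomness in proportion to a *sensitivity*, the largest change that one example can cause in a score (Dwork et al., 2006; McSherry and Talwar, 2007). For decision trees (DTs), the score is the splitting criterion, whose shape also governs how fast the training error falls (Kearns and Mansour, 1999).

Most sensitivity bounds for DTs are computed one criterion at a time. This is the case in Friedman and Schuster (2010) and Wang et al. (2020). Asadi et al. (2023) and Pham et al. (2026) treat the Gini criterion, the former in a model where all weights may move. Nock and Henecka (2020), hereafter NH, proved a single bound for all symmetric proper losses and for the non-uniform weights that boosting needs. That theorem underlies their tradeoff between privacy and boosting, and it is our main subject. The only proof we know of in this generality is theirs. After two preparatory lemmata, it distinguishes which weights change and where the class proportion lies relative to $1/2$, and it ends by collecting ten upper bounds.

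**The first contribution** is a proof of this theorem in a few lines, with the optimal bound. It needs no case analysis, no derivatives and no concavity. The ingredients are elementary and have precedents. That an unnormalized impurity grows when examples are added was shown for the usual criteria by Appel et al. (2013), and is the first lemma in NH's proof. The rescaling step adapts the classical proof that $\varphi$ is subadditive when $\varphi(x)/x$ decreases (Hardy et al., 1952, Theorem 103). What we add is that these two facts suffice, once both neighboring samples are compared to their common part.

**The second contribution** concerns NH's application of the bound, *objective calibration*. We derive its high-probability guarantee from one estimate and a union bound. We also correct the passage from weak learning to that guarantee, which fails on nearly pure leaves.

Section 2 fixes notation and Section 3 states the sensitivity theorem. Sections 4 and 5 treat the M$\alpha$-loss and objective calibration, and Section 6 concludes. Proofs are in the Appendix. None of them relies on a result of NH, and the proof of the sensitivity theorem needs only Section 2.

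## 2 Definitions

▷ **Samples and trees.** A sample $\mathcal S$ is a finite multiset of examples $(x_i,y_i,w_i)$, with observation $x_i\in\mathcal X$, label $y_i\in\{-1,1\}$ and weight $w_i\in(0,1]$. A DT $h$ sends each observation to one leaf. We write $a_\lambda$ and $b_\lambda$ for the total weights of the positive and negative examples reaching leaf $\lambda$.

▷ **Losses.** A loss is given by partial losses $\ell_1,\ell_{-1}:[0,1]\to\mathbb R\cup\{+\infty\}$, with the convention $0\cdot\infty=0$. Its *Bayes risk* is
$$
L(q)=\inf_{u\in[0,1]}\{q\,\ell_1(u)+(1-q)\,\ell_{-1}(u)\}.
$$
We keep NH's standing assumptions. The loss is *symmetric*, $\ell_1(u)=\ell_{-1}(1-u)$; *normalized*, $L(1/2)=1$; and *fair*, $L(0)=L(1)=0$. Fairness says that $\inf\ell_1=\inf\ell_{-1}=0$, so both partial losses are nonnegative. The *perspective* of $L$ is $\check L(x,v)=vL(x/v)$.

The scores of a leaf and of a tree are
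$$
f(\lambda,\mathcal S)=(a_\lambda+b_\lambda)\,L\!\left(\frac{a_\lambda}{a_\lambda+b_\lambda}\right),
\qquad
R(h,\mathcal S)=\sum_{\lambda\text{ leaf of }h}f(\lambda,\mathcal S).
$$
An empty leaf has score $0$.

▷ **Neighbors and sensitivity.** Samples $\mathcal S$ and $\mathcal S'$ are *neighbors*, written $\mathcal S\approx\mathcal S'$, if each is obtained by adding at most one example to a common sample $\mathcal S_0$. This covers inserting an example, deleting one, and changing the observation, label and weight of one. The *sensitivity* of a score is the supremum of its change between neighbors.

## 3 The Sensitivity of a Bayes Risk for DT

The theorem of NH (their Section 3) states that for a sample $\mathcal S$ of size $m$,
$$
\sup_{\mathcal S'\approx\mathcal S}|f(\lambda,\mathcal S')-f(\lambda,\mathcal S)|\;\le\;\max\{3,\;1+\check L(1,m+1)\}.\tag{1}
$$
We prove the following sharp form.

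**Theorem 1.** *Let $\lambda$ be a leaf of a tree $h$, and let $\mathcal S\approx\mathcal S'$ have at most $m$ examples each. Then*
$$
|f(\lambda,\mathcal S')-f(\lambda,\mathcal S)|\le\check L(1,m)
\qquad\text{and}\qquad
|R(h,\mathcal S')-R(h,\mathcal S)|\le\check L(1,m).
$$
*If some observation in $\mathcal X$ reaches $\lambda$, both bounds are attained.*

A neighbor of a sample of size $m$ has at most $m+1$ examples. Theorem 1 therefore bounds the left side of (1) by $\check L(1,m+1)$, which proves (1). If neighbors are required to have equal size, the bound is $\check L(1,m)$.

The bound on $R$ is the one needed to choose a split privately, because a modified example may move from one leaf to another. Adding the bounds for those two leaves would lose a factor of two. Evaluating $\check L(1,m)=mL(1/m)$ gives the usual cases.

**Corollary 2.** *On samples of at most $m\ge2$ examples, the sensitivities are exactly as follows.*

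| Loss | $L(q)$ | Sensitivity |
|---|---|---|
| Matsushita | $2\sqrt{q(1-q)}$ | $2\sqrt{m-1}$ |
| log | $-q\log_2q-(1-q)\log_2(1-q)$ | $\log_2m+(m-1)\log_2\frac m{m-1}$ |
| square (Gini) | $4q(1-q)$ | $4(m-1)/m$ |
| 0/1 | $2\min\{q,1-q\}$ | $2$ |

## 4 Splitting with the M$\alpha$-loss

For $\alpha\in[0,1]$, NH's M$\alpha$-loss mixes the Matsushita and 0/1 losses. Dropping $\mathcal S$ from the notation, its scores are
$$
f_\alpha(\lambda)=2\alpha\sqrt{a_\lambda b_\lambda}+2(1-\alpha)\min\{a_\lambda,b_\lambda\},
\qquad R_\alpha(h)=\sum_\lambda f_\alpha(\lambda).
$$
Both are nondecreasing in $\alpha$. By Theorem 1, their sensitivity for $m\ge2$ is
$$
2\alpha\sqrt{m-1}+2(1-\alpha)\;\le\;D_\alpha:=3+2\alpha(\sqrt m-1),\tag{2}
$$
where $D_\alpha$ is the bound that NH use.

Consider a test $g:\mathcal X\to\{0,1\}$ at a leaf containing both classes. Let $p$ and $r$ be the fractions of the leaf's positive and negative weight on which $g=1$. Then $p-r$ is the correlation between $2g-1$ and the label when the two classes are given equal total weight. The weak learning assumption (WLA) thus takes the following form.

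**Definition 3.** For $\gamma\in(0,1]$, the split $g$ satisfies the *$\gamma$-WLA* if $|p-r|\ge\gamma$.

**Lemma 4.** *A split of $\lambda$ that satisfies the $\gamma$-WLA decreases $R_\alpha$ by at least $\alpha\gamma^2f_\alpha(\lambda)/2$.*

For $\alpha=1$ this is, up to the constant, the local decrease found by Kearns and Mansour (1999). The decrease is proportional to the score of the *leaf*, which will matter below.

## 5 Privacy and boosting: the gap model

▷ **Objective calibration.** Fix a sample of size $m$ containing both classes, and write its total weight as $\nu m$. The weighted error of a tree with majority labels is
$$
\mathrm{err}(h)=\frac1{\nu m}\sum_\lambda\min\{a_\lambda,b_\lambda\}\le\frac12 .
$$
It cannot increase when a leaf is split.

NH train $T$ trees of depth at most $d$ and spend a fraction $\beta\in(0,1]$ of the privacy budget $\epsilon$ on splits. Each tree starts as a single leaf $h_1$. Iteration $k$ turns $h_k$ into $h_{k+1}$ by splitting a leaf $\lambda_k$, which carries a fraction $\tilde w_k$ of the total weight. The parameters are
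$$
\alpha_k=\frac{\mathrm{err}(h_k)}{\mathrm{err}(h_1)}\in[0,1],
\qquad
\epsilon_k=\frac{\beta\epsilon}{Td\,2^{\mathrm{depth}(\lambda_k)}} .
$$
Let $\mathrm{gain}_k(g)$ be the decrease in $R_{\alpha_k}$ when $\lambda_k$ is split by $g$. The exponential mechanism draws $g$ from a finite nonempty set $\mathcal G$ with probability proportional to
$$
\exp\left(\frac{\epsilon_k\,\mathrm{gain}_k(g)}{2D_{\alpha_k}}\right).\tag{3}
$$
NH's analysis of this draw starts from the following two inequalities (their appendix writes $\delta^2$ for $\delta$).

**Definition 5.** Let $\delta\in[0,1)$ and $B_k=\gamma^2\alpha_k\tilde w_kR_{\alpha_k}(h_k)/16$. A partition $\mathcal G=\mathcal G_k^+\sqcup\mathcal G_k^-$, determined before draw $k$, has a *$\delta$-gap* if
$$
\text{(a) }\ \mathrm{gain}_k\ge B_k\ \text{ on }\mathcal G_k^+,
\qquad
\text{(b) }\ \mathrm{gain}_k\le\delta B_k\ \text{ on }\mathcal G_k^- .
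$$

Define NH's *tree-efficiency* $J_k$, and a rescaling of it, by
$$
J_k=\frac{8\tilde w_k\,\mathrm{err}(h_k)^2}{2^{\mathrm{depth}(\lambda_k)}},
\qquad
X_k=\frac{\beta\nu(1-\delta)\gamma^2}{384}\cdot J_k\cdot\frac{\epsilon\sqrt m}{\log m}.
$$

**Theorem 6.** *Let $m\ge3$, $Td\le\log m$ and $\xi>0$, and fix a nonempty set $\mathcal L$ of iterations. Suppose that at each $k\in\mathcal L$ the partition has a $\delta$-gap and*
$$
|\mathcal G_k^+|\ge|\mathcal G_k^-|\exp(-X_k),
\qquad
X_k\ge\log\frac{|\mathcal L|}{\xi}.\tag{4}
$$
*Then, with probability at least $1-\xi$, the split drawn at every $k\in\mathcal L$ belongs to $\mathcal G_k^+$. If the hypotheses hold only on some runs, the probability that they hold and the conclusion fails is at most $\xi$.*

Conditions (4) are the two $\Omega(\cdot)$ conditions of the theorem in NH's Section 6. As in their proof, the constants depend only on $\beta,\nu,\gamma,\delta$.

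Splits in $\mathcal G_k^+$ deliver the intended boosting rate. Since $\alpha_{k+1}\le\alpha_k$, inequality (a) gives $R_{\alpha_{k+1}}(h_{k+1})\le(1-\gamma^2\alpha_k\tilde w_k/16)R_{\alpha_k}(h_k)$. Also $2\nu m\,\mathrm{err}(h)\le R_\alpha(h)\le\nu m$. So if the first $K$ splits are of this kind,
$$
\mathrm{err}(h_{K+1})\le\frac12\exp\Big(-\frac{\gamma^2}{16}\sum_{k=1}^K\alpha_k\tilde w_k\Big).
$$

▷ **From weak learning to the gap.** NH word their conclusion as saying that the chosen splits satisfy the WLA. This is Theorem 6 with $\mathcal G_k^+$ the set of WLA splits, for which they assert (a) at every leaf. By Lemma 4, that assertion holds whenever
$$
f_{\alpha_k}(\lambda_k)\ge\tilde w_kR_{\alpha_k}(h_k)/8,
$$
that is, whenever the leaf's score per unit weight is at least one eighth of the tree's. This always includes the root. At arbitrary leaves, both the assertion and that wording of the conclusion can fail.

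**Lemma 7.** *Fix $\epsilon,\beta,\delta$, and take $T=1$, $d=2$, $\gamma=1/2$, $\mathcal L=\{2\}$. Let $\mathcal G_2^+$ be the set of WLA splits. There are arbitrarily large unit-weight samples on which every run satisfies (b), $|\mathcal G_2^+|=|\mathcal G_2^-|=1$ and $J_2\ge2/49$, yet the second split violates the WLA with probability at least $1/(2+2\exp(\epsilon))$.*

On these samples, (4) holds for any fixed $\xi$ once $m$ is large, whatever positive constant is used in $X_k$. Hence (a) cannot be replaced by the WLA in Theorem 6.

**Remark.** Theorem 6 is a statement about utility. Theorem 1 compares neighbors under the same loss, whereas $\alpha_k$ is computed from the data. A privacy proof for the full algorithm must account for that dependence separately.

## 6 Conclusion

The score of a leaf is an infimum of nonnegative linear functions of its two class weights. Together with symmetry and fairness, this determines its sensitivity: the worst case is one example whose label disagrees with all the others. NH's bound follows without its additive term or its maximum with $3$, and extends to whole trees. Their calibration guarantee needs only one further estimate, provided the gap is stated in terms of the decrease in risk.

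# Appendix

## Table of contents

- A. Proof of Theorem 1
- B. Proof of Lemma 4
- C. Proof of Theorem 6
- D. Proof of Lemma 7

## A Proof of Theorem 1

By the definition of $L$, a leaf with class weights $(a,b)$ has score
$$
\Phi(a,b)=\inf_u\{a\,\ell_1(u)+b\,\ell_{-1}(u)\}.
$$
Thus $\Phi$ is symmetric and satisfies $\Phi(ca,cb)=c\,\Phi(a,b)$ for $c\ge0$. It is nondecreasing in each argument because $\ell_1,\ell_{-1}\ge0$.

Add an example of weight $t\in(0,1]$ to a sample of at most $m-1$ examples. By symmetry, take it to be positive. Only the leaf it reaches changes, from $(a,b)$ to $(a+t,b)$, where $b\le m-1$. With $\theta=t/(a+t)\in(0,1]$,
$$
\begin{aligned}
(1-\theta)\,\Phi(a+t,b)&=\Phi\big(a,(1-\theta)b\big)\le\Phi(a,b),\\
\theta\,\Phi(a+t,b)&=\Phi(t,\theta b)\le\Phi(1,m-1).
\end{aligned}
$$
Summing, and using monotonicity for the lower bound,
$$
0\le\Phi(a+t,b)-\Phi(a,b)\le\Phi(1,m-1)=\check L(1,m).
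$$
Let $s$ be either $f(\lambda,\cdot)$ or $R(h,\cdot)$, and let $\mathcal S_0$ be the common sample from which $\mathcal S$ and $\mathcal S'$ are obtained. Then $s(\mathcal S)$ and $s(\mathcal S')$ both lie in $[\,s(\mathcal S_0),\ s(\mathcal S_0)+\check L(1,m)\,]$, which proves both bounds.

For equality we use NH's example. Put $m$ negative examples of unit weight in $\lambda$ and flip one label. Both scores move from $\Phi(0,m)=0$ to $\Phi(1,m-1)$. ∎

**Remark.** The proof also covers a criterion given directly as a symmetric concave function $L$ with $L(0)=L(1)=0$. Set $\Phi(a,b)=(a+b)L(q)$ with $q=a/(a+b)$, and $\Phi(0,0)=0$. Only monotonicity needs checking. We have $\Phi(0,b)=0$, and for $a>0$ the function $\Phi(a,b)=aL(q)/q$ is nondecreasing in $b$, since the chord slope $L(q)/q$ is nonincreasing in $q$. Symmetry gives monotonicity in $a$.

## B Proof of Lemma 4

Let $(a,b)$ be the class weights of $\lambda$. Its children have weights $(pa,rb)$ and $((1-p)a,(1-r)b)$. The split therefore multiplies the Matsushita score $2\sqrt{ab}$ by
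$$
\sqrt p\sqrt r+\sqrt{1-r}\sqrt{1-p}\;\le\;\sqrt{(p+1-r)(r+1-p)}=\sqrt{1-(p-r)^2}\;\le\;1-\frac{\gamma^2}2 .
$$
The first step is Cauchy–Schwarz, as in the classical comparison of Hellinger affinity with total variation. The 0/1 score does not increase, because a sum of minima is at most the minimum of the sums. Hence $R_\alpha$ decreases by at least $\alpha\gamma^2\sqrt{ab}\ge\alpha\gamma^2f_\alpha(\lambda)/2$. ∎

## C Proof of Theorem 6

Condition on the run before draw $k\in\mathcal L$, and suppose the hypotheses hold at $k$. From the definitions,
$$
\alpha_k\ge2\,\mathrm{err}(h_k),\qquad R_{\alpha_k}(h_k)\ge2\nu m\,\mathrm{err}(h_k),\qquad D_{\alpha_k}\le3\sqrt m .
$$
Since $Td\le\log m$, the exponent in (3) of any split in $\mathcal G_k^+$ exceeds that of any split in $\mathcal G_k^-$ by at least
$$
\frac{\epsilon_k(1-\delta)B_k}{2D_{\alpha_k}}
\;\ge\;
\frac{\beta\epsilon}{2^{\mathrm{depth}(\lambda_k)}\log m}\cdot\frac{1-\delta}{6\sqrt m}\cdot\frac{\gamma^2\tilde w_k\,\nu m\,\mathrm{err}(h_k)^2}{4}
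\;=\;2X_k .
$$
By (4), $\mathcal G_k^+$ is nonempty. Comparing the total masses of the two sets, as in McSherry and Talwar (2007) and NH, the conditional probability of drawing from $\mathcal G_k^-$ is at most
$$
\frac{|\mathcal G_k^-|}{|\mathcal G_k^+|}\exp(-2X_k)\le\exp(-X_k)\le\frac{\xi}{|\mathcal L|}.
$$
So the event that the hypotheses hold at $k$ and the draw falls in $\mathcal G_k^-$ has probability at most $\xi/|\mathcal L|$. A union bound over $\mathcal L$ gives both statements. ∎

## D Proof of Lemma 7

Let $\mathcal X=\{0,1\}^2$, and let $\mathcal G=\{g_1,g_2\}$ consist of the two coordinates. For $n\ge9$, take the following $m=6n+1$ examples of unit weight.

| Observation | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Positive examples | $0$ | $1$ | $n$ | $n$ |
| Negative examples | $3n$ | $0$ | $n$ | $0$ |

Let $\lambda_2$ be the child on which the root's test is $0$. The root's test is constant on $\lambda_2$, so there it has gain $0$ and violates the WLA. The other test satisfies the WLA: it has $|p-r|=1$ if the root uses $g_1$, and $|p-r|=3/4$ if the root uses $g_2$. In both cases $\tilde w_2\ge1/2$ and $\mathrm{err}(h_2)\ge n/m\ge1/7$, so $J_2\ge2/49$. All the stated conditions therefore hold on every run.

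At the root $\alpha_1=1$. Test $g_1$ leaves score $2\sqrt{3n}+2\sqrt2\,n$, while $g_2$ leaves score $4n$. The former is smaller for $n\ge9$, so $g_1$ is drawn with probability at least $1/2$.

In that event $\lambda_2$ has class weights $(1,3n)$, and $g_2$ separates its classes. By (2),
$$
\mathrm{gain}_2(g_2)=2\alpha_2\sqrt{3n}+2(1-\alpha_2)\le D_{\alpha_2}.
$$
By (3), the constant test is then drawn with probability at least $1/(1+\exp(\epsilon_2/2))\ge1/(1+\exp(\epsilon))$. Multiplying by $1/2$ proves the claim. ∎
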